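\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbb I}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\N}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Annealing entropic optimal transport at fixed marginals:\\
Gaussian rigidity and its limits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative diffusion anneals an entropic optimal-transport problem, but its noisy marginal moves with the temperature. We ask whether a Markov noising process can perform this annealing with both marginals fixed.
First, we consider data with a finite second moment and a thick support (having a density is enough), and a nondegenerate noise with tails at most $e^{-c|x|^p}$, $p>1$. We show that an annealing which starts from infinite temperature exists if and only if both laws are Gaussian. For any other such pair, and any given temperature, some hotter couplings carry arbitrarily many times more information about suitable features of the data. The obstruction comes from the complex zeros of a partition function.
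Second, we show that neither the support assumption nor the tail assumption can be dropped, by constructing two non-Gaussian annealings.
Third, for standard Gaussian noise and any data with a finite second moment, we prove that the mean-square error of the entropic denoiser is monotone in the temperature. Its covariance matrix need not be, already in dimension two.
\end{abstract}

\section*{Introduction}

A diffusion model corrupts the data by a Markov process and generates samples by running this process backward \cite{song}. Biroli and M\'ezard \cite{bm} observed that a data point and its Ornstein--Uhlenbeck noising at time $t$ form the entropic optimal coupling of their two laws, at temperature $2\sinh t$. Generation is thus an annealing. As they point out, it is a peculiar one, because the second marginal changes along the way. In numerical optimal transport, annealing keeps both marginals fixed \cite{chizat,lipinski}, but it acts on the dual potentials and not on a sample.

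This note asks whether one can have both features. Given a data law and a noise law, \emph{is there a Markov noising process which visits their entropic couplings in the order of increasing temperature?} Run backward, it would be a generative dynamics which cools a single transport problem. We allow the process to be inhomogeneous in time, to jump, and to depend on the data law. To our knowledge this question has not been considered before.

Section~\ref{sec:rigidity} gives the answer for data with a thick support and nondegenerate light-tailed noise. A process which reaches infinite temperature exists only when both laws are Gaussian. For the other pairs, the data-processing inequality that such a process would imply fails by an unbounded factor. For the pair of marginals studied in \cite{bm}, it fails between the diffusion temperature $2\sinh t$ and \emph{every} higher temperature.

Section~\ref{sec:examples} shows that the two assumptions are needed. The uniform law on a sphere can be annealed against Gaussian noise at all positive temperatures. Some data with a thick support can be annealed against exponential noise above a finite temperature, by a jump process.

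Section~\ref{sec:denoiser} asks what remains of the annealing picture for standard Gaussian noise and arbitrary data with a finite second moment. Cooling never increases the total error of the entropic denoiser, but it can increase the error on a single coordinate.

\section{Annealing at fixed marginals and complex zeros}
\label{sec:rigidity}

\subsection{Entropic couplings and annealing}

Throughout, the data law $\mu$ and the noise law $\nu$ are probability measures on $\R^d$ with finite second moments. For $T>0$ we write $\beta=1/T$, and likewise $\beta_0=1/T_0$ and $\beta'=1/T'$. The entropic coupling $\pi_T$ minimizes
$\frac12\E_\pi|a-x|^2+T\KL(\pi\|\mu\otimes\nu)$ over the couplings $\pi$ of $a\sim\mu$ and $x\sim\nu$ \cite{cuturi}. Equivalently, it attains
\begin{equation}
 \Psi(\beta)=\max_\pi\big\{\beta\,\E_\pi[a\cdot x]-\KL(\pi\|\mu\otimes\nu)\big\}.
 \label{eq:psi}
\end{equation}
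We use the following standard result \cite[Theorem 4.2]{nutz}. The optimizer is unique and has the Sinkhorn form
\begin{equation}
 \pi_T(\dd a,\dd x)=e^{\beta a\cdot x-f_T(a)-g_T(x)}\,\mu(\dd a)\,\nu(\dd x),
 \qquad f_T\in L^1(\mu),\quad g_T\in L^1(\nu).
 \label{eq:sinkhorn}
\end{equation}
Conversely, a coupling of this form, with measurable potentials, is the optimizer. We denote by $\E_T$ the expectation under $\pi_T$, and we set $\pi_\infty=\mu\otimes\nu$.

An \emph{annealing at fixed marginals} on an interval $I$ of temperatures is a family of random variables $a$ and $(x_T)_{T\in I}$ such that
\begin{itemize}
\item $(a,x_T)$ has law $\pi_T$ for every $T\in I$;
\item $a,x_{T_1},\dots,x_{T_n}$ is a Markov chain whenever $T_1<\dots<T_n$.
\end{itemize}
The second condition says that heating acts on the noisy sample without looking at the data point again.

We shall test it through a much weaker property. For a feature $h(a)$ of the data, let
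\begin{equation}
 V_T(h)=\Var_\nu\big(\E_T[h(a)\mid x]\big)
\end{equation}
be the part of its variance which the noisy sample explains. Define the \emph{gain} $\cG(T,T_0)$ as the smallest constant such that
\begin{equation}
 V_T(h)\le \cG(T,T_0)\,V_{T_0}(h)\qquad\text{for all bounded measurable }h,
\end{equation}
with $\cG=\infty$ if there is none. In an annealing, $\E[h\mid x_T]=\E[\,\E[h\mid x_{T_0}]\mid x_T]$ for $T>T_0$. Hence $\cG(T,T_0)\le1$.

These notions come from the comparison of statistical experiments. An annealing orders the couplings in the sense of Blackwell \cite{blackwell}. The condition $\cG\le 1$ is the $\chi^2$ form of the ``less noisy'' order \cite{km,mp}, taken at the single input law $\mu$. The closest earlier result that we know is the convolution theorem of Ehm and M\"uller \cite{em}, see also \cite{torgersen}. It says that one natural exponential family, with an open parameter set, dominates another in Blackwell's sense exactly when the second is a convolution factor of the first. Section~\ref{sec:zeros} obtains a weak form of this divisibility from the sole finiteness of $\cG$. The use of complex zeros to prove Gaussianity goes back to the theorems of Cram\'er and Marcinkiewicz \cite{lukacs}.

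We make two assumptions.
\begin{itemize}
\item[\bf(H1)] The support of $\mu$ is \emph{thick}: no nonzero entire function on $\C^d$ vanishes on it. This holds whenever the support has positive Lebesgue measure.
\item[\bf(H2)] The noise is not carried by an affine hyperplane, and $\int e^{c|x|^p}\nu(\dd x)<\infty$ for some $c>0$ and $p>1$.
\end{itemize}
We denote by $P_t$ the law of $e^{-t}a+\sqrt{1-e^{-2t}}\,\xi$, with $a\sim\mu$ and $\xi\sim\N(0,\Id)$ independent. For $t>0$ it satisfies (H2) as soon as $\mu$ obeys a tail bound of the same kind. The remaining subsections prove the following statement.

\paragraph{Result 1.}
\emph{Assume (H1) and (H2). If $\mu$ and $\nu$ are both Gaussian, there is an annealing at fixed marginals on $(0,\infty)$. Otherwise, fix any $T_0>0$. Then
\[
 \cG(T,T_0)=\infty
\]
for all $T$ outside an exceptional set $\cE\subset(0,\infty)$ with the following properties.}
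\begin{enumerate}
\item[(i)] \emph{$\cE$ contains no half-line $(T_1,\infty)$. In particular there is no annealing at fixed marginals on $[T_0,\infty)$.}
\item[(ii)] \emph{If $\nu=P_t$ and $T_0=2\sinh t$, then $\cE=\{T_0\}$.}
\item[(iii)] \emph{If $\nu=\N(0,\Id)$, then $\cE$ is closed in $(0,\infty)$ and has empty interior. In particular there is no annealing at fixed marginals on any interval of positive length. If moreover $\mu$ has compact support, $\cE$ has no accumulation point in $(0,\infty)$.}
\item[(iv)] \emph{Suppose that $\mu$ has compact support and dominates a positive multiple of Lebesgue measure on some cube, and that (H2) holds with $p=2$. For each $T\notin\cE$ there are a constant $C$ and, for infinitely many $n$, a polynomial $h_n$ of degree $n$ such that}
\begin{equation}
 V_T(h_n)>C^{-n}\,n!\;V_{T_0}(h_n).
 \label{eq:factorial}
\end{equation}
\end{enumerate}

\subsection{The partition function}

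Translations preserve the form \eqref{eq:sinkhorn}, so in this section we take $\mu$ and $\nu$ centered. Put $M=(\E|a|^2\,\E|x|^2)^{1/2}$. By \eqref{eq:psi} and \eqref{eq:sinkhorn},
\[
 \int f_T\,\dd\mu+\int g_T\,\dd\nu=\Psi(\beta)\le\beta M .
\]
The marginal constraint $e^{g_T(x)}=\int e^{\beta a\cdot x-f_T(a)}\mu(\dd a)$ and Jensen's inequality give $g_T\ge-\int f_T\,\dd\mu$. We may therefore fix the free additive constant by requiring $\int e^{-g_T}\dd\nu=1$. Then $\int g_T\,\dd\nu\ge0$, again by Jensen's inequality, and so $\int f_T\,\dd\mu\le\beta M$. We obtain a probability measure
\begin{equation}
 m_T:=e^{-g_T}\nu\le e^{\beta M}\nu .
 \label{eq:domination}
\end{equation}
The law of the noisy sample given the data point is a tilt of $m_T$:
\begin{equation}
 \pi_T(\dd x\mid a)=\frac{e^{\beta a\cdot x}}{F_T(a)}\,m_T(\dd x),
 \qquad
 F_T(z)=\int e^{\beta z\cdot x}\,m_T(\dd x).
 \label{eq:partition}
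\end{equation}
By \eqref{eq:domination} and (H2), the partition function $F_T$ is entire on $\C^d$, of order at most $p/(p-1)$. It is positive on $\R^d$, with $F_T(0)=1$, and $F_\infty\equiv1$. Our central object is its zero set
\[
 Z_T=\{z\in\C^d:F_T(z)=0\}.
\]
Since $F_T(0)=1$, the zeros of $F_T$ on any complex line through the origin are isolated.

\paragraph{Continuity in the temperature.}
We claim that $T\mapsto F_T$ is continuous on $(0,\infty]$ for locally uniform convergence. Two couplings $\pi_T$ and $\pi_{T'}$ have the same marginals, so the potentials cancel in
\begin{equation}
 \KL(\pi_T\|\pi_{T'})+\KL(\pi_{T'}\|\pi_T)
 =(\beta-\beta')\big(\E_T[a\cdot x]-\E_{T'}[a\cdot x]\big)
 \le2M|\beta-\beta'|.
 \label{eq:symkl}
\end{equation}
Let $T_n\to T$. By Pinsker's inequality $\pi_{T_n}\to\pi_T$ in total variation. Every subsequence thus has a further subsequence along which $\pi_{T_n}(\cdot\mid a)\to\pi_T(\cdot\mid a)$ in total variation, for some point $a$. These conditional laws are bounded by $Ce^{C|x|}\nu$, by \eqref{eq:domination} and the inequality $F_{T_n}(a)F_{T_n}(-a)\ge1$. Hence
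\[
 \frac{F_{T_n}(z)}{F_{T_n}(a)}=\int e^{(z-a)\cdot x/T_n}\,\pi_{T_n}(\dd x\mid a)
 \longrightarrow\frac{F_T(z)}{F_T(a)}
\]
locally uniformly in $z$. Dividing by the value at $z=0$ proves the claim.

\subsection{New zeros produce an infinite gain}
\label{sec:zeros}

The exceptional set of Result 1 is
\begin{equation}
 \cE=\{T\in(0,\infty):Z_T\subset Z_{T_0}\}.
\end{equation}
For $j=1,\dots,d$, consider the continuous function on $\R^d$
\[
 \chi_j(a)=F_{T_0}(a)\,\E_T[x_j\mid a]=\frac{F_{T_0}(a)\,\partial_jF_T(a)}{\beta F_T(a)} .
\]
We first show that
\begin{equation}
 \text{if each $\chi_j$ agrees $\mu$-a.e.\ with an entire function, then $T\in\cE$.}
 \label{eq:criterion}
\end{equation}
Let $\tilde\chi$ be the vector of these entire functions. The identity $F_{T_0}\nabla F_T=\beta F_T\,\tilde\chi$ holds on the support of $\mu$ by continuity, and on $\C^d$ by (H1). Take $z\in Z_T$. The logarithmic derivative of $\zeta\mapsto F_T(\zeta z)$ has a pole at $\zeta=1$. It equals $\beta z\cdot\tilde\chi(\zeta z)/F_{T_0}(\zeta z)$, so $F_{T_0}(z)=0$. This proves \eqref{eq:criterion}.

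\paragraph{Finite gain.}
Suppose that $\cG(T,T_0)<\infty$. Since $x_j$ is centered, every bounded $h$ satisfies
\begin{equation}
 \E_T[h(a)x_j]^2\le \E[x_j^2]\,V_T(h)
 \le C\,\big\|\E_{T_0}[h\mid x]\big\|_{L^2(\nu)}^2 .
 \label{eq:cs}
\end{equation}
Thus $\E_{T_0}[h\mid x]\mapsto\E_T[h(a)x_j]$ is a well-defined bounded linear form on a subspace of $L^2(\nu)$. By the Riesz theorem there is $\psi_j\in L^2(\nu)$ such that $\E_T[h(a)x_j]=\E_{T_0}[h(a)\psi_j(x)]$ for all bounded $h$. In other words $\E_T[x_j\mid a]=\E_{T_0}[\psi_j\mid a]$, that is,
\[
 \chi_j(a)=\int\psi_j(x)\,e^{\beta_0a\cdot x}\,m_{T_0}(\dd x)\qquad\mu\text{-a.e.}
\]
The right-hand side is entire, by \eqref{eq:domination}, (H2) and the Cauchy--Schwarz inequality. So $T\in\cE$. We have shown that the gain is infinite outside $\cE$.

\paragraph{Factorial growth.}
We now prove (iv). Let $k=\mu/F_{T_0}$, which is a finite measure with compact support. Polynomials are dense in $L^2(k)$, so $\chi_j=\sum_nq_{j,n}$, where $q_{j,n}$ is a polynomial of degree at most $n$ which is orthogonal in $L^2(k)$ to all polynomials of degree less than $n$. Expanding in the Legendre polynomials of the cube gives, for every $R$,
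\[
 \sup_{z\in\C^d,\ |z|\le R}|q_{j,n}(z)|\le C_R^{\,n+1}\|q_{j,n}\|_{L^2(k)} .
\]
If $\|q_{j,n}\|_{L^2(k)}^{1/n}\to0$ for every $j$, the series converge to entire functions, and $T\in\cE$ by \eqref{eq:criterion}. For $T\notin\cE$ there are therefore $j$ and $c>0$ such that $\|q_{j,n}\|_{L^2(k)}\ge c^n$ for infinitely many $n$. For these $n$, set $h_n=q_{j,n}/\|q_{j,n}\|_{L^2(k)}$.

At temperature $T$ we have $\E_T[h_nx_j]=\int h_n\chi_j\,\dd k\ge c^n$. The first inequality in \eqref{eq:cs} then gives $V_T(h_n)\ge c^{2n}/\E[x_j^2]$.

At temperature $T_0$ we have
\[
 \E_{T_0}[h_n\mid x]=e^{-g_{T_0}(x)}\int h_n(a)\,e^{\beta_0a\cdot x}\,k(\dd a).
\]
The Taylor terms of the exponential of degree less than $n$ do not contribute. With \eqref{eq:domination}, the modulus of this expression is at most $C^n|x|^ne^{C|x|}/n!$. For $p=2$ one has $\E[|x|^{2n}e^{2C|x|}]\le C_1^nn!$, and so $V_{T_0}(h_n)\le C_2^n/n!$. The two bounds give \eqref{eq:factorial}.

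\subsection{Light-tailed noise}
\label{sec:light}

It remains to show that $\cE$ is small. We use three observations.

\paragraph{Zeros cannot move inside $\cE$.}
Let $I$ be an interval contained in $\cE\cup\{\infty\}$, and fix a complex line through the origin. Around each zero of $F_{T_0}$ on this line, draw a closed disc which contains no other one. For $T\in I$, the function $F_T$ can vanish on the line only at the centers of these discs. By the argument principle, its number of zeros in each disc is continuous in $T$, and hence constant. So \emph{the zeros of $F_T$ on the line, with their multiplicities, do not depend on $T\in I$.}

\paragraph{A coupling without zeros is a Gaussian interpolant.}
Suppose that $T<\infty$ and $Z_T=\emptyset$. For $v\in\R^d$, the function $\zeta\mapsto F_T(\zeta v)$ has finite order and no zero. By Hadamard's factorization theorem it is the exponential of a polynomial. Marcinkiewicz's theorem states that a characteristic function of this form is that of a (possibly degenerate) Gaussian law \cite{marcinkiewicz,lukacs}. All one-dimensional projections of $m_T$ are therefore Gaussian, and so is $m_T$. It is nondegenerate because it is equivalent to $\nu$. Write its covariance as $TB$. By \eqref{eq:partition}, and because both marginals are centered, $\pi_T$ is the law of $(a,x)$ with
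\begin{equation}
 x=Ba+(TB)^{1/2}\xi,\qquad B>0,
 \label{eq:interpolant}
\end{equation}
where $\xi\sim\N(0,\Id)$ is independent of $a$.

\paragraph{Two such couplings force Gaussian marginals.}
Suppose that \eqref{eq:interpolant} holds at two temperatures $T'<T$, with matrices $B'$ and $B$. Let $\Sigma$ be the covariance of $\mu$. The covariance of $\nu$ equals both $B\Sigma B+TB$ and $B'\Sigma B'+T'B'$. Hence $D=B'-B$ solves
\[
 DU+U^{\!\top}D=(T-T')B,\qquad U=\tfrac12\big[\Sigma(B+B')+T'\Id\big].
\]
The eigenvalues of $U$ are positive, so
\[
 D=(T-T')\int_0^\infty e^{-sU^{\!\top}}B\,e^{-sU}\,\dd s>0 .
\]
Thus $0<B<B'$, and the powers of $BB'^{-1}$ tend to zero.

Since $Ba=\E_T[x\mid a]$, the law $\mu$ has all exponential moments. Let $\kappa_n(\eta)$ be the $n$-th cumulant of $\eta\cdot a$. For $n\ge3$, the $n$-th cumulant of $\eta\cdot x$ equals both $\kappa_n(B\eta)$ and $\kappa_n(B'\eta)$. Therefore
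\[
 \kappa_n(\eta)=\kappa_n\big((BB'^{-1})^l\eta\big)\xrightarrow[l\to\infty]{}0 .
\]
So $\mu$ is Gaussian, and by \eqref{eq:interpolant} so is $\nu$.

\paragraph{Proof of (i) and (ii).}
By the last two observations, a pair which is not Gaussian has at most one finite temperature with $Z_T=\emptyset$. If $\cE$ contained $(T_1,\infty)$, the first observation would give $Z_T=Z_\infty=\emptyset$ for all $T>T_1$. This proves (i).

In case (ii), $\pi_{T_0}$ is the Ornstein--Uhlenbeck coupling \cite{bm}. Indeed $\N(e^{-t}a,(1-e^{-2t})\Id)$ is the tilt of $\N(0,(1-e^{-2t})\Id)$ by $e^{a\cdot x/(2\sinh t)}$. So $m_{T_0}$ is Gaussian and $Z_{T_0}=\emptyset$. Every $T\in\cE$ then has $Z_T=\emptyset$, and must be equal to $T_0$.

\paragraph{Gaussian pairs.}
A change of variables $(a,x)\mapsto(La,L^{-\top}x)$ preserves the form \eqref{eq:sinkhorn}. For a nondegenerate Gaussian pair we may thus assume that $\nu=\N(0,\Id)$ and that the coordinates $a_i$ are independent, with variances $\sigma_i^2$. Run independent standard Ornstein--Uhlenbeck processes from the points $a_i/\sigma_i$. Let the $i$-th coordinate of $x_T$ be the value of the $i$-th process at the time $t_i$ defined by $T=2\sigma_i\sinh t_i$. The processes are stationary, so $x_T\sim\nu$. The term which couples $a$ and $x_T$ in the joint log-density is $a\cdot x_T/T$. This is an annealing at fixed marginals on $(0,\infty)$.

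\subsection{Gaussian noise}
\label{sec:gaussian}

Let now $\nu=\N(0,\Id)$. The convex function $G_T(x)=\int e^{\beta a\cdot x-f_T(a)}\mu(\dd a)$ equals $e^{g_T}$ almost everywhere. It is therefore finite everywhere, and extends to an entire function. We take $g_T=\log G_T$, which is convex. The barycentric projection and its Jacobian are
\[
 \hat a_T(x):=\E_T[a\mid x]=T\,\nabla g_T(x),\qquad
 \nabla\hat a_T(x)=\beta\operatorname{Cov}_T(a\mid x).
\]
For a unit vector $v$, the function $v\cdot\hat a_T$ is square integrable and nondecreasing in the direction $v$. Gaussian integration by parts in this direction, justified by Tonelli's theorem, gives
\begin{equation}
 \E_T[(v\cdot a)(v\cdot x)]=\beta\,\E_T\big[\Var_T(v\cdot a\mid x)\big]\ge0 .
 \label{eq:stein}
\end{equation}
These facts do not use (H1).

We turn to (iii), with $\mu$ not Gaussian. Then $m_T$ is not Gaussian at any finite temperature. Otherwise \eqref{eq:interpolant} would hold, and dividing characteristic functions would show that $\mu$ is Gaussian. In particular $Z_T\ne\emptyset$.

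The set $\cE$ is closed. Indeed, if $T_n\to T$, Hurwitz's theorem on lines shows that every point of $Z_T$ is a limit of points of $Z_{T_n}$.

\paragraph{The set $\cE$ contains no interval.}
Suppose that $[T',T]\subset\cE$ with $T'<T$. On each complex line through the origin, $F_{T'}$ and $F_T$ have order at most two and the same zeros. By Hadamard's theorem, the smooth function $\log(F_{T'}/F_T)$ is a polynomial of degree at most two on each real line through the origin. It therefore equals its second-order Taylor polynomial:
\begin{equation}
 \log F_{T'}(a)=\log F_T(a)+b\cdot a+\tfrac12\,a\cdot Qa ,
 \label{eq:quadratic}
\end{equation}
with $Q$ symmetric. We show that $Q$ is positive definite.

Given $a$, the vector $\beta x$ has mean $\nabla\log F_T(a)$ and covariance $\nabla^2\log F_T(a)$ under $\pi_T$. Averaging the gradient of \eqref{eq:quadratic} over $\mu$ gives $b=0$. Comparing second moments at the two temperatures gives
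\[
 (\beta'^2-\beta^2)\,\Id=Q+Q\,\Gamma'+\Gamma^{\!\top}Q,
 \qquad
 \Gamma=\beta\,\E_T[ax^{\!\top}],\quad
 \Gamma'=\beta'\,\E_{T'}[ax^{\!\top}]=\Gamma+\Sigma Q .
\]
For a unit eigenvector $v$ of $Q$ with eigenvalue $q$, this yields
\[
 \beta'^2-\beta^2=q\,(1+v\cdot\Gamma'v+v\cdot\Gamma v).
\]
By \eqref{eq:stein}, $q>0$.

Equation \eqref{eq:quadratic} now says that $m_{T'}$ is the convolution of a probability measure with a nondegenerate Gaussian. Its density $w$ thus extends to an entire function with $|w(z)|\le Ce^{C|z|^2}$. But $G_{T'}m_{T'}=\nu$, so
\[
 w(z)\,G_{T'}(z)=(2\pi)^{-d/2}e^{-z\cdot z/2}\qquad\text{on }\C^d .
\]
Hence $w$ has no zero. By Hadamard's theorem, applied on lines as above, $\log w$ is quadratic. So $m_{T'}$ is Gaussian, which is a contradiction.

\paragraph{Compactly supported data.}
In this case $T\mapsto F_T(z)$ is real-analytic on $(0,\infty)$ for every $z\in\C^d$ (see Appendix~\ref{app}). Suppose that distinct points $T_n\in\cE$ converge to $T\in(0,\infty)$, and choose $z\in Z_T$. By Hurwitz's theorem, $F_{T_n}$ has zeros $z_n\to z$ on the line $\C z$. They are zeros of $F_{T_0}$, which are isolated on this line, so $z_n=z$ for large $n$. By analyticity, $z$ is then a zero at every finite temperature. This contradicts the continuity at $T=\infty$, where $F_\infty\equiv1$. The proof of Result 1 is complete.

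\paragraph{Discussion.}
The gain has a direct meaning in terms of information. Take $h$ bounded and centered, and attach to the data a label $s=\pm1$ with probability $(1+s\epsilon h(a))/2$. Under $\pi_T$, the mutual information between the label and the noisy sample is $\epsilon^2V_T(h)/2+O(\epsilon^4)$. If $T>T_0$ and $\cG(T,T_0)=\infty$, there are thus labels about which the hotter sample is more informative by as large a factor as one wishes. This concerns the ratio only, and both informations may be very small.

The proof also explains how diffusion escapes the obstruction. Its couplings are of the form \eqref{eq:interpolant}, so they have no zeros. A given non-Gaussian pair satisfying (H1) and (H2) has at most one temperature without zeros. To stay free of zeros while cooling, diffusion has to move its marginal.

\section{Two non-Gaussian annealings}
\label{sec:examples}

\subsection{The role of the assumptions}

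Assumption (H2) makes the partition function entire, and (H1) allows us to continue identities from the data to the complex zeros. The conclusion of Result 1(i) can fail when either is removed. The two constructions below build on classical facts. The first is that a Brownian motion with drift hits a sphere according to a von Mises--Fisher law, a result attributed to Reuter (see \cite{kent}). The second is that the dilations of an exponential law are the marginals of a process with independent increments \cite{sato}.

\paragraph{Result 2.}
\emph{(i) Let $\mu$ be uniform on the unit sphere of $\R^d$ and $\nu=\N(0,\Id)$. There is an annealing at fixed marginals on $(0,\infty)$.}

\emph{(ii) Let $d=1$, $\mu=\frac9{10}\delta_0+\frac1{10}\mathrm{Unif}[-2,-1]$ and $\nu(\dd x)=e^{-x}\mathbf 1_{x>0}\,\dd x$. There is an annealing at fixed marginals on $[T_0,\infty)$ for some finite $T_0$.}

\medskip
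The first pair satisfies (H2). The second satisfies (H1), and it satisfies (H2) with $p=1$ in place of $p>1$.

\subsection{Data on a sphere}

Take three independent objects: $a\sim\mu$, a standard Brownian motion $W$, and a radius $R$ distributed as the norm of a standard Gaussian vector. Set
\[
 Y_t=ta+W_t,\qquad \tau_T=\inf\{t:|Y_t|=R/T\},\qquad x_T=T\,Y_{\tau_T}.
\]
The law of $x_T$ is rotation invariant and $|x_T|=R$. Hence $x_T\sim\nu$.

The time $\tau_T$ is almost surely finite, with or without drift. Given $a$ and $R$, the path stopped at $\tau_T$ has density $\exp(a\cdot Y_{\tau_T}-\tau_T|a|^2/2)$ with respect to stopped Brownian motion, by the Cameron--Martin formula. Since $|a|=1$, the law of $a$ given $R$ and the stopped path is proportional to $e^{a\cdot x_T/T}\mu(\dd a)$. So the law of $(a,x_T)$ has the form \eqref{eq:sinkhorn}, and it is $\pi_T$.

This conditional law depends on the past only through $x_T$. By the strong Markov property, and because $R=|x_T|$, the law of the later hitting points given $a$ and the past depends only on $(a,x_T)$. Given $x_T$, the hotter samples are therefore independent of $a$ and of the colder samples. This is the required Markov property.

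\subsection{Exponential noise}

Consider the pair in (ii). By \eqref{eq:sinkhorn}, the variable $y=\beta x$ has, given $a$, a density on $(0,\infty)$ proportional to $e^{(a-T)y}w_T(y)$, where
\[
 w_T(y)=\frac{1+\int_1^2k_T(s)\,\dd s}{1+\int_1^2e^{-sy}k_T(s)\,\dd s},
 \qquad
 k_T(s)=\tfrac19\,e^{f_T(0)-f_T(-s)} .
\]
Appendix~\ref{app} shows that $k_T$ is a $C^1$ function of $\beta$ near $\beta=0$, in the uniform norm, with $k_\infty=1/9$. Let $\rho_T=\partial_yw_T$ and $\kappa=\int_1^2k_T$. Then $0\le\rho_T(y)\le2\kappa(1+\kappa)e^{-y}$. There is thus a constant $\Lambda$ such that, for all large enough $T$ and $T'$,
\begin{equation}
 0\le\rho_T(y)\le\tfrac12e^{-y},\qquad
 |\rho_T(y)-\rho_{T'}(y)|\le\Lambda\,|\beta-\beta'|\,e^{-y}.
 \label{eq:rho}
\end{equation}
Define $v_T=\sum_{n\ge1}(-1)^{n+1}\rho_T^{*n}/n$, with convolutions on $(0,\infty)$. The $n$-th convolution power of $e^{-y}$ is $y^{n-1}e^{-y}/(n-1)!$. So \eqref{eq:rho} gives
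\begin{equation}
 |y\,v_T(y)|\le e^{-y/2}-e^{-y}\le\tfrac14,\qquad
 |v_T(y)-v_{T'}(y)|\le\Lambda\,|\beta-\beta'| .
 \label{eq:v}
\end{equation}
Since $w_T(0)=1$, the Laplace transforms at $\lambda>0$ satisfy
\[
 \lambda\,\widehat w_T(\lambda)=1+\widehat\rho_T(\lambda)=e^{\widehat v_T(\lambda)} .
\]
We have $\E_T[e^{-\lambda y}\mid a]=\widehat w_T(\lambda+T-a)/\widehat w_T(T-a)$. Frullani's integral for the logarithm turns this into
\begin{equation}
 \E_T[e^{-\lambda y}\mid a]
 =\exp\int_0^\infty(e^{-\lambda r}-1)\,e^{ar}\ell_T(r)\,\dd r,
 \qquad
 \ell_T(r)=\frac{e^{-Tr}}{r}\big(1+r\,v_T(r)\big).
 \label{eq:levy}
\end{equation}
By \eqref{eq:v}, the L\'evy density $\ell_T$ is positive. For $T_0\le T'<T$, with $T_0$ large enough, it also increases upon cooling:
\[
 \log\frac{\ell_{T'}(r)}{\ell_T(r)}\ge r\,(\beta'-\beta)\Big(TT'-\tfrac43\Lambda\Big)\ge0 .
\]

Given $a$, we can therefore define a process $(y_T)_{T\ge T_0}$ which starts from $0$ at $T=\infty$ and has independent nonnegative increments as $T$ decreases. Its increment from $T$ to $T'$ has no drift and has L\'evy density $e^{ar}(\ell_{T'}-\ell_T)(r)$, with $\ell_\infty=0$. Set $x_T=Ty_T$. By \eqref{eq:levy}, $(a,x_T)\sim\pi_T$.

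Each increment has the law of the corresponding increment for $a=0$, tilted by $e^{ar}$. For $T_1<\dots<T_n$, the law of $(y_{T_n},\dots,y_{T_1})$ given $a$ is thus the law of a fixed Markov chain, multiplied by $e^{ay_{T_1}}$ and normalized. Hence $a,x_{T_1},\dots,x_{T_n}$ is a Markov chain. This proves Result 2.

\section{The entropic denoiser under cooling}
\label{sec:denoiser}

\subsection{Total error and covariance}

In this section $\nu=\N(0,\Id)$, and (H1) is not assumed. The barycentric projection $\hat a_T$ is the best mean-square estimate of the data point. It is used in \cite{bm} as a regularized transport map. Its error is
\[
 e(T)=\E_T|a-\hat a_T(x)|^2 .
\]
In diffusion, or in any annealing, the denoiser is a martingale along the backward dynamics. Its error then decreases and its covariance matrix increases. At fixed marginals there is in general no such dynamics, and only the first property survives.

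\paragraph{Result 3.}
\emph{Let $\nu=\N(0,\Id)$.}

\emph{(i) For every $\mu$ with a finite second moment, $\Psi$ is a concave and differentiable function of $\beta^2>0$, with derivative $e(T)/2$. In particular $e(T)$ is nondecreasing in $T$.}

\emph{(ii) For every $T_0>0$ and every $N>0$, there are $T>T_0$ and a compactly supported $\mu$ on $\R^2$ such that the variance of the second coordinate of $\hat a_T(x)$ is more than $N$ times that of $\hat a_{T_0}(x)$.}

\medskip
Part (i) is an analogue of the relation between information and estimation error in Gaussian channels \cite{gsv}, where monotonicity comes from data processing. We use instead the log-concavity of the conditional laws, as Chewi and Pooladian did to bound entropic potentials \cite{cp}. Part (ii) shows that the laws of $\hat a_T(x)$, taken in the order of cooling, need not be the marginals of any martingale.

\subsection{Monotonicity of the total error}

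Summing \eqref{eq:stein} over an orthonormal basis gives
\begin{equation}
 \E_T[a\cdot x]=\beta\,e(T).
 \label{eq:error}
\end{equation}
Suppose first that $\mu$ has compact support, and define
\[
 r(a,x)=a\cdot x-Tg_T(x)-\E_T[a\cdot x-Tg_T(x)\mid a].
\]
Then $\nabla_xr=a-\hat a_T(x)$ and $|r|\le C(1+|x|)$. Given $a$, the density of $x$ is proportional to $\exp(\beta a\cdot x-g_T(x)-|x|^2/2)$, with $g_T$ convex. The Brascamp--Lieb inequality \cite{bl} implies that $\Var\varphi\le\E|\nabla\varphi|^2$ for such a density. Thus $\E_T[r^2]\le e(T)$.

For any coupling $\pi$ of $\mu$ and $\nu$, we have $\E_\pi[a\cdot x]=\E_T[a\cdot x]+\E_\pi[r]$. By \eqref{eq:sinkhorn} and \eqref{eq:error},
\[
 (\beta+\epsilon)\E_\pi[a\cdot x]-\KL(\pi\|\mu\otimes\nu)
 =\Psi(\beta)+\epsilon\beta e(T)+\epsilon\,\E_\pi[r]-\KL(\pi\|\pi_T).
\]
By the Gibbs variational inequality, the sum of the last two terms is at most
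$\log\E_T[e^{\epsilon r}]=\frac12\epsilon^2\E_T[r^2]+o(\epsilon^2)$. Maximizing over $\pi$, we find
\[
 \Psi(\beta+\epsilon)\le\Psi(\beta)+\tfrac12e(T)\big[(\beta+\epsilon)^2-\beta^2\big]+o(\epsilon^2).
\]
The function $\theta\mapsto\Psi(\sqrt\theta)$ is continuous, because $\Psi$ is finite and convex. The last inequality shows that its upper symmetric second derivative is nonpositive at every $\theta>0$. It is therefore concave.

For general data we use the bound $|\Psi_\mu(\beta)-\Psi_{\mu'}(\beta)|\le\beta\sqrt d\,W_2(\mu,\mu')$, where $W_2$ is the quadratic Wasserstein distance. To prove it, glue $\pi_T$ to an optimal coupling $(a,a')$ of $\mu$ and $\mu'$, with $a'$ and $x$ independent given $a$, as in \cite{en}. Replacing $a$ by $a'$ does not increase the entropy term in \eqref{eq:psi}, and changes $\E[a\cdot x]$ by at most $\sqrt d\,W_2(\mu,\mu')$. Concavity then passes to the limit of compactly supported approximations.

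Finally, using $\pi_T$ as a competitor in \eqref{eq:psi} gives $\Psi(\beta')\ge\Psi(\beta)+(\beta'-\beta)\beta e(T)$. A concave function which is touched from below by a smooth function is differentiable at the point of contact, with the same derivative. In the variable $\beta^2$ this derivative is $e(T)/2$. This proves (i).

\subsection{Failure of monotonicity for one coordinate}

Let $a$ be uniform on $[-1,1]$, with one-dimensional Gaussian noise $x_1$. By Result 1(iii) and (iv), there are $T>T_0$ and a polynomial $h$ such that $V_T(h)>N\,V_{T_0}(h)$. We make this feature into a coordinate by taking the planar data $(a,\epsilon h(a))$.

Let $\pi^\epsilon_T$ be their entropic coupling with $\N(0,\Id)$, viewed as a law for $(a,x_1,x_2)$. The two-body term in its log-density is $\beta(ax_1+\epsilon h(a)x_2)$, and $\pi_T^0=\pi_T\otimes\N(0,1)$. As in \eqref{eq:symkl}, the symmetrized divergence between $\pi_T^\epsilon$ and $\pi_T^0$ is $O(\epsilon)$. So $\pi^\epsilon_T\to\pi^0_T$ in total variation as $\epsilon\to0$.

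Since $h$ is bounded on $[-1,1]$ and the noise marginal is fixed, the conditional expectations of $h(a)$ given $(x_1,x_2)$ converge in $L^1$, and hence in $L^2$. The variance of the second coordinate of the planar denoiser is therefore $\epsilon^2(V_T(h)+o(1))$. The same holds at $T_0$, and (ii) follows for small $\epsilon$.

\section{Conclusion}

The motion of the noisy marginal in the annealing of \cite{bm} cannot in general be removed by a better choice of dynamics. For data with a thick support and nondegenerate light-tailed noise, only Gaussian pairs can be annealed from infinite temperature at fixed marginals. For the other such pairs the complex zeros of the partition function move with the temperature, and heating then improves the visibility of some features of the data. A thin support or an exponential tail can restore an exact annealing. With standard Gaussian noise, the total denoising error is monotone whether or not an annealing exists.

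We leave two questions open. For Gaussian noise, we do not know whether the exceptional set in Result 1(iii) can contain a temperature other than $T_0$. We also do not know whether non-Gaussian data with a thick support can be annealed on all of $(0,\infty)$ against a noise with exponential or heavier tails, since our example stops at a positive temperature.

\appendix
\section{Appendix: Dependence of the potentials on the temperature}
\label{app}

We prove the two regularity statements used in the text. The method is the implicit function theorem, as in \cite{cl} for bounded costs.

Let $\mu$ have compact support $K$. Let $\mathcal C_0$ be the space of continuous functions on $K$ with zero $\mu$-mean, with the uniform norm. For $u\in\mathcal C_0$ set
\[
 H_u(y)=\int e^{a\cdot y-u(a)}\mu(\dd a),\qquad
 S(u,\beta)(a)=\int\frac{e^{\beta a\cdot x-u(a)}}{H_u(\beta x)}\,\nu(\dd x)-1 .
\]
In both cases below $S(u,\beta)$ is continuous in $a$, and it belongs to $\mathcal C_0$ by Fubini's theorem. For real $u$ and $\beta>0$, the equation $S(u,\beta)=0$ says that the integrand is the density of a coupling. This coupling has the form \eqref{eq:sinkhorn}, so it is $\pi_T$, and $u$ equals $f_T$ up to a constant.

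\subsection{Gaussian noise}

Take $\mu$ centered. Fix $T_*\in(0,\infty)$, put $\beta_*=1/T_*$, and let $u_*\in\mathcal C_0$ be $\log F_{T_*}$ minus its mean. After the substitution $y=\beta x$, the equation involves
\[
 \Phi(u,\beta,z)=\frac{1}{(2\pi)^{d/2}\beta^d}\int
 \frac{e^{z\cdot y-|y|^2/(2\beta^2)}}{H_u(y)}\,\dd y,
 \qquad
 S(u,\beta)(a)=e^{-u(a)}\Phi(u,\beta,a)-1 .
\]
We now let $u$ and $\beta$ be complex. If $\|u-u_*\|<1/2$, then $\operatorname{Re}e^{-u}\ge e^{-u_*}/2$. Hence $|H_u|\ge H_{u_*}/2\ge1/2$ on $\R^d$, by Jensen's inequality. So $\Phi$ and $S$ are holomorphic near $(u_*,\beta_*)$.

The derivative of $S$ in $u$ at this point is $h\mapsto\mathcal Rh-h$, where
\[
 \mathcal Rh(a)=\E_{T_*}\big[\,\E_{T_*}[h\mid x]\,\big|\,a\big].
\]
The Markov operator $\mathcal R$ preserves $\mu$ and has a continuous positive density on $K\times K$. It therefore contracts the oscillation of real functions by a factor less than one. So the derivative is invertible on $\mathcal C_0$.

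The holomorphic implicit function theorem gives a solution $u_\beta$ near $\beta_*$. By local uniqueness it is real for real $\beta$. It follows that
\[
 F_T(z)=\frac{\Phi(u_\beta,\beta,z)}{\Phi(u_\beta,\beta,0)}
\]
is real-analytic in $T$ near $T_*$, for every $z\in\C^d$.

\subsection{Exponential noise}

For the pair of Result 2(ii), take $u$ real and bounded, and $|\beta|<1/4$. The integrand of $S$ and its first derivatives in $(u,\beta)$ are bounded by $C(1+x)e^{x/2}$, which is $\nu$-integrable. So $S$ is $C^1$. Moreover $S(0,0)=0$, and the derivative of $S$ in $u$ at $(0,0)$ is $h\mapsto-h$. The implicit function theorem gives a $C^1$ solution $u_\beta$ near $\beta=0$, with $u_0=0$. Consequently $k_T(s)=\frac19e^{u_\beta(0)-u_\beta(-s)}$ is $C^1$ in $\beta$ in the uniform norm, and equals $1/9$ at $\beta=0$.

\end{document}
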